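# A sharp memory threshold for horizon-free dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control of a finite-alphabet process whose transition probabilities depend on the whole past, with continuity rates $\gamma_k$ in Hellinger distance. Assume a one-step overlap condition and $\sum_k\gamma_k/\sqrt k<\infty$. We prove that a uniform error $\varepsilon$ in the transition probabilities then changes the normalized value function by $O(\varepsilon)$, whatever the discount factor. No weaker condition on the rates suffices. For kernels bounded away from zero, it follows that planning with the approximate group context tree estimator has value error and policy loss that do not grow with the horizon.

We also find minimax rates over kernels bounded away from zero with $\gamma_k\le\Gamma k^{-\alpha}$, given $n$ observations per action and effective horizon $H$. For $\alpha>1/2$, the rates are $(\log n)^{-\alpha}$ for the value function and $(\log(n+H))^{-\alpha}$ for the policy. For $\alpha<1/2$, both are $\min\{1,\sqrt H(\log n)^{-\alpha}\}$. The lower bounds use eight symbols and two actions. In particular, an online learner can make its worst-case regret per period vanish when $\alpha>1/2$, and cannot when $\alpha<1/2$.

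*AMS subject classifications.* Primary 62M05, 90C40; secondary 62C20, 60G10.

*Keywords.* Context tree, chains of infinite order, dynamic programming, minimax rates, reinforcement learning.

## 1. Introduction

In this paper we ask when a fitted model of a process with long memory can be trusted for long-range planning. The process takes values in a finite alphabet, and the law of each symbol depends on a chosen action and on the entire past. A natural method is to fit a context tree [17] and solve the resulting dynamic program. Two quantities govern the outcome.

- *Memory:* the continuity rate $\gamma_k$ measures how much the symbols older than $k$ periods can affect the next one. It limits the accuracy $\varepsilon$ of the fitted transition probabilities.
- *Horizon:* with discount factor $\lambda$, errors have $H=1/(1-\lambda)$ periods in which to propagate.

Belloni and Oliveira [2] gave this problem as a motivation for their approximate group context tree (AGCT) estimator. With values normalized to lie in $[0,1]$, their bound on the uniform error of the value function has order $H\varepsilon$. Under polynomial continuity rates, $\varepsilon$ is a negative power of $\log n$. The bound is then informative only for samples exponentially large in a power of $H$.

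We determine when the dependence on $H$ is real. For kernels satisfying an overlap condition, it disappears if
$$\sum_{k\ge1}\frac{\gamma_k}{\sqrt k}<\infty. \tag{1.1}$$
For every sequence of rates violating (1.1), there is a kernel for which it does not. The change is abrupt: for $\gamma_k=k^{-\alpha}$, the minimax cost of the horizon is a constant factor when $\alpha>1/2$ and the full factor $\sqrt H$ when $\alpha<1/2$.

Several lines of work are related to ours. The bound $H\varepsilon$ is a form of the simulation lemma [15]. Variance arguments replace $H$ by $\sqrt H$ [1]. The horizon can further be replaced by the span of the value function [20, 21] or by a reward averaging time [8]. Finite-memory approximations of controlled systems are studied in [14, 19]. Asymptotically optimal learning is known for environments of unknown finite order [9] and under a recoverability condition on values [18]. Summable continuity rates give a bounded span, by the classical coupling used for instance in [6]. Without summability the span can grow as a power of $H$, and this is the main case here.

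For processes without control, Lipschitz bounds in the $\bar d$ distance appear in [7, 11] under conditions that include summable rates. The exponent $1/2$ is known to govern uniqueness of the stationary law [3, 4, 13], and mixing rates for square-summable variations are given in [10]. To our knowledge, horizon-free guarantees for control were not known under non-summable continuity rates, and neither were the minimax rates below.

Sections 2 and 3 give the setting and the assumptions. Section 4 contains the main theorem and its consequence for the AGCT estimator. Section 5 gives minimax rates for estimation and for learning to act. Section 6 discusses the method and its sources, and Section 7 concludes. The proofs are in three appendices.

### 1.1. Notation

Let $A$ be a finite alphabet with $|A|\ge2$, and let $A^{-1}_{-\infty}$ be the set of infinite pasts. The last $k$ symbols of $x$ are $x_{-k}^{-1}$, and $xa$ is $x$ followed by $a$. For distributions on $A$, let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Then $d_{\rm TV}\le h$, and $h\le2d_{\rm TV}/\sqrt\eta$ if one of the two distributions has all entries at least $\eta$.

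We write $\operatorname{osc}F=\sup F-\inf F$ and $\operatorname{sign}(0)=0$. The norm $\|\cdot\|$ is the supremum norm. The letter $C$ denotes a universal constant that may change between lines.

## 2. Setting for controlled chains

Let $\mathcal U$ be a finite set of actions and $f:A\times\mathcal U\to[0,1]$ a known payoff. A *kernel* $p$ is a measurable family of distributions $p_u(\cdot|x)$ on $A$. We put
$$h(p,q)=\sup_{u,x}h\big(p_u(\cdot|x),q_u(\cdot|x)\big).$$

The system starts from a past $Z_0=x$. At time $t$ the controller chooses $u_t$ and earns $f_t=f((Z_t)_{-1},u_t)$. A symbol $X_t\sim p_{u_t}(\cdot|Z_t)$ is drawn, and $Z_{t+1}=Z_tX_t$. Policies may be randomized and may use everything observed so far. For $H\ge1$ and $\lambda=1-1/H$, define
$$v_H^{p,\pi}(x)=\frac1H\,\mathbb E\sum_{t\ge0}\lambda^tf_t,\qquad v_H^p=\sup_\pi v_H^{p,\pi},\qquad V_H^p=Hv_H^p.$$
Write $P_uF(x)=\sum_ap_u(a|x)F(xa)$. Bellman's equation says that the *gap*
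$$\Delta_H(x,u)=V_H^p(x)-f(x_{-1},u)-\lambda P_uV_H^p(x)$$
is nonnegative and vanishes for some $u$. A stationary policy that always has zero gap is called *greedy* for $(p,H)$. Greedy policies are optimal.

### 2.1. The plug-in AGCT estimator

As in [2, Section 6.1], the data are independent stationary samples of length $n$, one for each action held constant. Let $N_u(w)$ count the occurrences of the word $w$ in the first $n-1$ symbols of sample $u$. For words seen in every sample, let $\tilde p_u(\cdot|w)$ be the empirical law of the next symbol, and set
$$\mathsf{cr}(w)=\max_u\sqrt{\frac4{N_u(w)}\Big(2\log\big(2+\log_2N_u(w)\big)+\log\big(n^3|\mathcal U|2^{|A|}\big)\Big)}.$$

These words form a suffix tree. Fix $c>1$. A node $w$ other than the root is *removable* if
$$\max_ud_{\rm TV}\big(\tilde p_u(\cdot|w'),\tilde p_u(\cdot|w'')\big)\le c\,\big(\mathsf{cr}(w')+\mathsf{cr}(w'')\big)$$
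for all nodes $w'$ ending in $w$ and $w''$ ending in the parent of $w$, both in the unpruned tree. Removable leaves are deleted until none remains. The estimate $\hat p_u(\cdot|x)$ is $\tilde p_u(\cdot|w)$, where $w$ is the longest surviving suffix of $x$. This is the estimator of [2] with confidence level $1-1/n$.

## 3. Assumptions

### 3.1. Basic distributional assumption

**Assumption 1 (Overlap).** There is $\eta>0$ such that $\sum_a\min\{p_u(a|x),p_u(a|y)\}\ge\eta$ for all $u,x,y$.

Zero transition probabilities are allowed. For the statistical results we use the stronger *non-nullness* condition that $p_u(a|x)\ge\eta$ for all $u,a,x$.

### 3.2. Continuity rates

For $k\ge1$, let
$$\gamma_k(p)=\sup\big\{h\big(p_u(\cdot|x),p_u(\cdot|y)\big):u\in\mathcal U,\ x_{-k}^{-1}=y_{-k}^{-1}\big\},\qquad \tau_k(p)=\sum_{t\ge0}\frac{\gamma_{k+t}(p)}{\sqrt{t+1}}.$$
A kernel has *order* $m$ if $\gamma_m(p)=0$. By convention every kernel has order $\infty$.

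**Assumption 2 (Memory).** The rates $\gamma_k(p)$ satisfy (1.1).

By dominated convergence, Assumption 2 implies $\tau_k(p)\to0$. By monotonicity, it also implies $\sqrt k\,\gamma_k(p)\to0$.

## 4. Finite sample analysis

### 4.1. Main result: horizon-free stability

**Theorem 1 (Main theorem; proven in Appendix A).** *There is a universal constant $c_*>0$ with the following property. Let $p$ satisfy Assumptions 1 and 2. Choose $k$ with $\tau_k(p)\le c_*$ and put $\kappa=k(2/\eta)^k$. Let $q$ be any kernel with $h(p,q)\le\varepsilon$, where $0<\varepsilon\le1$. Then for every $H\ge1$:*

1. *$\|v_H^q-v_H^p\|\le C\kappa\varepsilon$ and $\operatorname{osc}V_H^p\le C\kappa\sqrt H$.*
2. *If $\pi$ is greedy for $(q,\min\{H,\varepsilon^{-2}\})$, then $\|v_H^p-v_H^{p,\pi}\|\le C\kappa\varepsilon$.*
3. *If $q$ has order $m$, with $\varepsilon\le\eta/4$ and $\varepsilon\sqrt m\le c_*/4$, the bound in part 2 also holds when $\pi$ is greedy for $(q,H)$.*

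Parts 1 and 2 require no continuity of $q$, so they apply to any uniformly accurate estimator. The constants involve neither $|A|$ nor $|\mathcal U|$, although $\kappa$ may be large. The next result shows that the condition on the rates is sharp.

**Proposition 1 (Sharpness; proven in Appendix C).** *Let $\gamma_k\downarrow0$ violate (1.1). There are a payoff and a non-null kernel $p$, on eight symbols and with one action, such that $\gamma_k(p)\le\gamma_k$ for all $k$ and*
$$\sup_{H\ge1}\ \sup_{q\ne p}\ \frac{\|v_H^q-v_H^p\|}{h(p,q)}=\infty.$$

### 4.2. Main result for the AGCT estimator

Put $m_n=\lfloor\log n/(4\log(1/\eta))\rfloor$.

**Theorem 2 (Proven in Appendix B).** *Let $p$ be non-null and satisfy Assumption 2. For $n\ge n_0$, with probability at least $1-3/n$, the following holds simultaneously for all payoffs, all $H\ge1$ and all $\hat\pi$ greedy for $(\hat p,H)$:*
$$\|v_H^{\hat p}-v_H^p\|+\|v_H^p-v_H^{p,\hat\pi}\|\le C_p\min_{1\le m\le m_n}\left\{\gamma_m(p)+\sqrt{\frac{m\log n}{n\eta^m}}\right\}.$$
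*Here $n_0$ and $C_p$ depend only on $\eta$, $|\mathcal U|$, $c$ and an upper bound on the rates that satisfies (1.1).*

Thus the estimator of [2] needs no modification, and a single fitted tree serves every discount factor.

## 5. Minimax rates of convergence

Let $\gamma_k\downarrow0$ be a positive sequence with $\inf_k\gamma_{2k}/\gamma_k>0$. We call such sequences *regular*. They are bounded below by a negative power of $k$. For real $s>0$, write $\gamma_s=\gamma_{\lceil s\rceil}$.

Let $\mathcal C(\gamma)$ be the set of kernels with all entries at least $\eta$ and with $\gamma_k(p)\le\gamma_k$ for all $k$. For the data of Section 2.1, define
$$R^{\rm val}_{n,H}=\inf_{\hat v}\sup_{p\in\mathcal C(\gamma)}\mathbb E\|\hat v-v_H^p\|,\qquad R^{\rm pol}_{n,H}=\inf_{\hat\pi}\sup_{p\in\mathcal C(\gamma)}\sup_x\mathbb E\big[v_H^p(x)-v_H^{p,\hat\pi}(x)\big].$$
The policy $\hat\pi$ is chosen from the data and may go on learning while it acts.

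In this section $A=\{\pm1\}^3$, $\mathcal U=\{\pm1\}$ and $\eta=1/32$. The payoff is the indicator that the third coordinate equals $+1$. The upper bounds hold for every $A$, $\mathcal U$, $\eta$ and $f$. All comparisons $\asymp$ are uniform over $n,H\ge2$.

### 5.1. The threshold

**Theorem 3 (Proven in Appendices B and C).** *Let $\gamma$ be regular. At $H=2$, both risks have order $\gamma_{\log n}$.*

1. *If (1.1) holds, then $R^{\rm val}_{n,H}\asymp\gamma_{\log n}$ and $R^{\rm pol}_{n,H}\asymp\gamma_{\log(n+H)}$.*
2. *If (1.1) fails, then $R^{\rm val}_{n,n}/\gamma_{\log n}\to\infty$ and $R^{\rm pol}_{n,n}/\gamma_{\log n}\to\infty$.*

So for regular rates, long horizons are statistically no harder than short ones exactly when (1.1) holds. In that case Theorem 2 shows that the AGCT value function attains the minimax rate for all $H$. Its policy attains the minimax rate whenever $H$ is at most polynomial in $n$.

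### 5.2. Chains with long memory

**Theorem 4 (Proven in Appendices B and C).** *Let $\gamma_k=\Gamma k^{-\alpha}$ with $\Gamma>0$ and $0<\alpha<1/2$. Then*
$$R^{\rm val}_{n,H}\asymp R^{\rm pol}_{n,H}\asymp\min\left\{1,\frac{\sqrt H}{(\log n)^\alpha}\right\}.$$

Fix $n$ and let $H$ grow. Then $HR^{\rm pol}_{n,H}$ is the minimax discounted regret of a controller that must learn as it acts. For polynomial rates, it has order $H/(\log H)^\alpha$ when $\alpha>1/2$ and order $H$ when $\alpha<1/2$.

## 6. Discussions and variations

### 6.1. Comparisons and sources of the method

Bounds in terms of the span cannot give Theorem 1. For $1/2<\alpha<1$, the span $\operatorname{osc}V_H^p$ can grow like $H^{1-\alpha}$ (see Appendix C.2). We instead compare the martingales attached to the horizons $1,2,4,\dots$. This idea is due to Maxwell and Woodroofe [16] for stationary Markov chains without control.

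Two further steps are needed. First, different horizons have different greedy actions, so the comparison produces gap terms. These are nonnegative, and their expected sums nearly agree across horizons. This allows us to control them by a squaring argument of the kind used in [1, 21]. Second, the spans must themselves be bounded. We treat a change of the remote past as a perturbation of the kernel, measured in Hellinger distance in the spirit of [13]. The resulting inequality has a weighted sum of spans on both sides, and (1.1) makes it a contraction.

The lower bounds combine a standard random-sign prior with majority rules of the kind used in [4, 5] to produce multiple stationary laws. In particular, Appendix C.3 is a finite-range variant of the hierarchy in [4]. Shortening the planning horizon to guard against model error, as in part 2 of Theorem 1, was studied in [12].

### 6.2. Dependence on past actions

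Theorem 1 covers kernels that also depend on past actions. Use the alphabet $A\times\mathcal U$, whose second coordinate records the action. Assumptions 1 and 2 compare only transitions made under the same action, so this deterministic coordinate causes no difficulty.

## 7. Conclusion

Under the overlap condition, (1.1) is the exact requirement on continuity rates for model error to pass to value error with no loss from the horizon. We have not determined the minimax rate at $\gamma_k=\Gamma k^{-1/2}$, where Theorem 3 shows only that the horizon has an unbounded cost. Rates that decay faster than every power are covered by Theorems 1 and 2, but not by our minimax lower bounds.

## Appendix A. Proof of Theorem 1

The theorem follows from four lemmas. The first three hold for every kernel $p$, and we omit the superscript $p$.

Fix $H$ and an integer $J\ge0$ with $2^J\le H$. Put $H_j=2^j$ for $j<J$ and $H_J=H$. Define
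$$b_j=\operatorname{osc}V_{H_j},\qquad\beta_j=\sum_{i=0}^j2^{(j-i)/4}b_i,\qquad B=\sum_{j=0}^J2^{-j/2}\beta_j.$$
Then $\beta_j\ge b_j$ and $\beta_{j+1}\ge2^{1/4}\beta_j$. Summing geometric series gives
$$B\le7\sum_j2^{-j/2}b_j,\qquad\beta_J\le2^{J/2}B,\qquad\sum_j\beta_j\le C\beta_J,\qquad\sum_j\sqrt{\beta_j}\le C\sqrt{\beta_J}. \tag{A.1}$$

A *run* from $x$ is any process $(Z_t,u_t)$ adapted to a filtration $(\mathcal F_t)$, with $Z_0=x$ and $Z_{t+1}=Z_tX_t$. Its symbols need not follow $p$. Let $q_t$ be the law of $X_t$ given $\mathcal F_t$, and let $\varepsilon_t=h(q_t,p_{u_t}(\cdot|Z_t))$. A subscript $t$ on $\mathbb E$ or $\operatorname{Var}$ denotes conditioning on $\mathcal F_t$. For $T\ge1$, put
$$\mathcal E_T=\mathbb E\sum_{t<T}\varepsilon_t^2,\qquad\mathcal G_T=\mathbb E\sum_{t<T}\Delta_H(Z_t,u_t),\qquad s_T(F)^2=\mathbb E\sum_{t<T}\operatorname{Var}_tF(Z_{t+1}).$$
Note that $s_T$ is a seminorm that vanishes on constants.

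**Lemma 1.** *If $1\le H'\le H$, then $\inf v_{H'}\le v_H\le\sup v_{H'}$. The same holds for the values of any fixed stationary policy.*

**Lemma 2.** *Every run satisfies*
$$s_T(V_H)\le C\Big(B\sqrt T+\beta_J\sqrt{1+\mathcal E_T}+\sqrt{\beta_J\mathcal G_T}\Big).$$

**Lemma 3.** *If a run from $x$ has $H^{-1}\sum_t\lambda^t\mathbb E\varepsilon_t^2\le\varepsilon^2$, then*
$$\frac1H\mathbb E\sum_t\lambda^tf_t-v_H(x)\le CB\big(\varepsilon+2^{J/2}\varepsilon^2\big).$$
*If its actions are greedy for $(p,H)$, the same bound holds for the absolute value.*

**Lemma 4.** *There is a universal $c_*\in(0,1/2]$ with the following property. Let $p$ satisfy Assumption 1, have order $m\in[1,\infty]$, and satisfy $\tau_k(p)\le2c_*$. Take $J=\lfloor\log_2\min\{H,m\}\rfloor$. Then $B\le Ck\eta^{-k}$.*

### A.1. Proof of the theorem from the lemmas

*Part 1.* Lemma 4 with $m=\infty$ gives $B\le C\kappa$. By (A.1), $\operatorname{osc}V_H^p\le C\kappa\sqrt H$.

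Suppose $H\le\varepsilon^{-2}$, and apply Lemma 3 to runs whose symbols follow $q$. A greedy policy for $q$ gives $v_H^q\le v_H^p+C\kappa\varepsilon$. A greedy policy for $p$ gives $v_H^q\ge v_H^p-C\kappa\varepsilon$.

In particular, at horizon $\varepsilon^{-2}$ both normalized value functions take values in one interval of length $C\kappa\varepsilon$. By Lemma 1 they stay in that interval at all longer horizons.

*Part 2.* Put $H'=\min\{H,\varepsilon^{-2}\}$, and use the horizons $H_j$ for $H'$ and $J=\lfloor\log_2H'\rfloor$. Part 1 gives
$$\operatorname{osc}V^q_{H_j}\le\operatorname{osc}V^p_{H_j}+C\kappa\varepsilon2^j.$$
By (A.1), the quantity $B$ for $q$ is at most $C\kappa(1+\varepsilon2^{J/2})\le C\kappa$. Lemma 3, with $p$ and $q$ exchanged, and part 1 now yield
$$v_{H'}^{p,\pi}\ge v_{H'}^q-C\kappa\varepsilon\ge v_{H'}^p-C\kappa\varepsilon.$$
If $H'<H$, then $\operatorname{osc}v^p_{H'}\le C\kappa\varepsilon$. Lemma 1 gives
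$$v_H^{p,\pi}\ge\inf v_{H'}^{p,\pi}\ge\sup v_{H'}^p-C\kappa\varepsilon\ge v_H^p-C\kappa\varepsilon.$$

*Part 3.* The kernel $q$ has overlap at least $\eta-2\varepsilon\ge\eta/2$. Also $\gamma_i(q)\le\gamma_i(p)+2\varepsilon1_{\{i<m\}}$, so
$$\tau_k(q)\le c_*+4\varepsilon\sqrt m\le2c_*.$$
Lemmas 4 and 3, applied to $q$, give $v_H^{p,\pi}\ge v_H^q-C\kappa(\varepsilon+\sqrt m\,\varepsilon^2)$. Part 1 finishes the proof. ∎

We also record a bound that needs no assumptions. With $J=\lfloor\log_2H\rfloor$, every kernel has $b_j\le H_j\le2^{j+1}$, so $B\le C\sqrt H$. Apply Lemma 3 to both kernels. If $h(p,q)\le\varepsilon$ and $\pi$ is greedy for $(q,H)$, we obtain
$$\|v_H^q-v_H^p\|+\|v_H^p-v_H^{p,\pi}\|\le C\min\{1,\varepsilon\sqrt H\}. \tag{A.2}$$

### A.2. Proof of Lemma 1

Let $P$ be the transition operator of a stationary policy $\pi$, and let $\lambda'=1-1/H'$. The resolvent identity gives
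$$v_H^\pi=\frac{1-\lambda}{1-\lambda'}\Big[I+(\lambda-\lambda')(I-\lambda P)^{-1}P\Big]v_{H'}^\pi.$$
The operator on the right is positive and preserves constants. This proves the claim for $\pi$. For the optimal values, use a greedy policy at horizon $H$ for the upper bound and one at horizon $H'$ for the lower bound. ∎

### A.3. Proof of Lemma 2

We drop the subscript $T$. For bounded $F$, let
$$\delta_t(F)=\mathbb E_tF(Z_{t+1})-P_{u_t}F(Z_t).$$
Center $F$ at its mean under $q_t$, and use the identity $q-p=2\sqrt q(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$. Cauchy–Schwarz gives
$$|\delta_t(F)|\le2\varepsilon_t\sqrt{\operatorname{Var}_tF(Z_{t+1})}+\varepsilon_t^2\operatorname{osc}F. \tag{A.3}$$

*Step 1: the gap sums nearly agree.* By Lemma 1, some number $\rho$ belongs to all the intervals $[\inf v_{H_j},\sup v_{H_j}]$. Put $W_j=V_{H_j}-H_j\rho$, so that $\|W_j\|\le b_j$. The definition of the gap gives
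$$\mathbb E_tW_j(Z_{t+1})-W_j(Z_t)=\rho-f_t-\Delta_{H_j}(Z_t,u_t)+e_{j,t}, \tag{A.4}$$
where $e_{j,t}=\delta_t(W_j)+H_j^{-1}P_{u_t}W_j(Z_t)$.

Let $S=\max_js(W_j)$, which is finite, and set
$$D_j=\beta_j\big(1+\mathcal E+T2^{-j}\big)+2\sqrt{\mathcal E}\,S.$$
By (A.3), Cauchy–Schwarz and $H_j\ge2^j$,
$$b_j+\mathbb E\sum_{t<T}|e_{j,t}|\le D_j.$$
Write $\mathcal G^j=\mathbb E\sum_{t<T}\Delta_{H_j}(Z_t,u_t)$, so that $\mathcal G^J=\mathcal G$. Sum (A.4) over $t<T$ and take expectations. The left side is at most $b_j$ in absolute value. Hence $\mathcal G^j$ is within $D_j$ of $\mathbb E\sum_{t<T}(\rho-f_t)$. This last quantity does not depend on $j$, so
$$\mathcal G^j\le\mathcal G+D_j+D_J. \tag{A.5}$$

*Step 2: consecutive horizons.* Fix $1\le j\le J$ and let $F=W_j-W_{j-1}$. Then $\|F\|\le2\beta_j$. Put $d_t=\mathbb E_tF(Z_{t+1})-F(Z_t)$.

When we subtract the two instances of (A.4), the term $\rho-f_t$ cancels. The gaps are nonnegative and $D_{j-1}\le2D_j$. Therefore (A.5) gives
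$$\mathbb E\sum_{t<T}|d_t|\le\mathcal G^j+\mathcal G^{j-1}+D_j+D_{j-1}\le2\mathcal G+2D_J+6D_j.$$
Next,
$$\operatorname{Var}_tF(Z_{t+1})=\mathbb E_tF(Z_{t+1})^2-\big(F(Z_t)+d_t\big)^2\le\mathbb E_tF(Z_{t+1})^2-F(Z_t)^2+2\|F\||d_t|.$$
The squares telescope in expectation. Since $\beta_j\le D_j$, we get
$$s(W_j-W_{j-1})^2\le C\beta_j(\mathcal G+D_J+D_j).$$

*Step 3: summation.* We have $s(W_0)\le\beta_0\sqrt T\le B\sqrt T$. The triangle inequality for $s$, Step 2 and (A.1) yield
$$S\le C\Big(B\sqrt T+\beta_J\sqrt{1+\mathcal E}+\sqrt{\beta_J\mathcal G}\Big)+C\big(\beta_J\sqrt{\mathcal E}\,S\big)^{1/2}.$$
The last term is at most $S/2+C\beta_J\sqrt{\mathcal E}$. Move $S/2$ to the left, and note that $s(V_H)=s(W_J)\le S$. ∎

### A.4. Proof of Lemma 3

Write $\delta_t=\delta_t(V_H)$ and $\Delta_t=\Delta_H(Z_t,u_t)$. Along the run,
$$V_H(Z_t)=f_t+\lambda\mathbb E_tV_H(Z_{t+1})-\lambda\delta_t+\Delta_t.$$
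Multiplying by $\lambda^t$ and summing gives
$$\mathbb E\sum_t\lambda^tf_t-V_H(x)=\mathbb E\sum_t\lambda^t(\lambda\delta_t-\Delta_t). \tag{A.6}$$
By (A.3), Lemma 2 and the inequality $2ab\le a^2+b^2$,
$$\mathbb E\sum_{t<T}|\delta_t|\le2\sqrt{\mathcal E_T}\,s_T(V_H)+\beta_J\mathcal E_T\le\mathcal G_T+C\Big(B\sqrt{T\mathcal E_T}+\beta_J\sqrt{\mathcal E_T}+\beta_J\mathcal E_T\Big).$$

Average over $T\ge1$ with weights $(1-\lambda)\lambda^{T-1}$. The average of $T$ is $H$, and that of $\mathcal E_T$ is at most $H\varepsilon^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\lambda^t(|\delta_t|-\Delta_t)\le C\big(BH\varepsilon+\beta_J\sqrt H\varepsilon+\beta_JH\varepsilon^2\big).$$
Now use $\beta_J\le2^{J/2}B\le\sqrt HB$ and (A.6). For greedy actions $\Delta_t=0$, so the bound is two-sided. ∎

### A.5. Proof of Lemma 4

Put $g_t=\gamma_{k+t}(p)$ and $\tau=\tau_k(p)\le1$. As $g_t$ is non-increasing, $g_t\sqrt{t+1}\le\tau$. Hence $\sum_tg_t^2\le\tau^2$. Define
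$$\omega=\sup\{V_H(x)-V_H(y):x_{-k}^{-1}=y_{-k}^{-1}\}.$$

*Step 1: reduction to nearby pasts.* Take any two pasts $x,y$. For $k$ periods, use greedy actions from $x$, copy them from $y$, and couple the symbols maximally. All $k$ symbols agree with probability at least $\eta^k$. Bellman's equation for the first system and Bellman's inequality for the second give
$$b_J\le k+\eta^k\omega+(1-\eta^k)b_J.$$
Thus $b_J\le k\eta^{-k}+\omega$.

*Step 2: the remote past as a perturbation.* Suppose $x_{-k}^{-1}=y_{-k}^{-1}$. Let $Z_t=xX_0\cdots X_{t-1}$, and let $u_t$ be greedy at $Z_t$. Draw $X_t$ from $p_{u_t}(\cdot|yX_0\cdots X_{t-1})$.

This is a run from $x$ with zero gaps and $\varepsilon_t\le g_t$. Its payoffs are also those of a policy for the true system started at $y$. Put $\sigma_t^2=\mathbb E\operatorname{Var}_tV_H(Z_{t+1})$. By (A.6) and (A.3),
$$V_H(x)-V_H(y)\le2\sum_t\lambda^tg_t\sigma_t+\tau^2\beta_J.$$
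Here $\mathcal E_T\le1$ and $\mathcal G_T=0$. So Lemma 2 gives, for every $T$,
$$\sum_{t<T}\sigma_t\le\sqrt T\,s_T(V_H)\le C\big(BT+\beta_J\sqrt T\big)\le C\sum_{t<T}\Big(B+\frac{\beta_J}{\sqrt{t+1}}\Big).$$
Summation by parts against the non-increasing weights $\lambda^tg_t$ yields
$$\omega\le C\Big(B\sum_t\lambda^tg_t+\tau\beta_J\Big).$$

*Step 3: closing the inequality.* Steps 1 and 2 apply to each pair $(H_j,j)$ in place of $(H,J)$. The corresponding sum $B$ is no larger. With $\lambda_j=1-1/H_j$, we obtain
$$b_j\le k\eta^{-k}+C\Big(B\sum_t\lambda_j^tg_t+\tau\beta_j\Big),\qquad0\le j\le J. \tag{A.7}$$
For each $j$, either $H_j<2^{j+1}$, or $j=J$ and $m<2^{J+1}$. In the latter case $g_t=0$ for $t\ge2^{J+1}$. In both cases,
$$\lambda_j^tg_t\le e^{1-t/2^{j+1}}g_t.$$
Moreover, $\sum_{j\ge0}2^{-j/2}e^{-t/2^{j+1}}\le C/\sqrt{t+1}$.

Multiply (A.7) by $2^{-j/2}$ and sum. By (A.1),
$$B\le Ck\eta^{-k}+C_1\tau B$$
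for a universal $C_1\ge1$. Since $B$ is finite, the lemma follows with $c_*=1/(4C_1)$. ∎

## Appendix B. Proof of Theorem 2 and of the minimax upper bounds

**Lemma 5.** *Let $p$ be non-null. For each $u$, observe $n$ consecutive symbols generated by $p_u$ from any past. For $n$ large in terms of $\eta$ and $|\mathcal U|$, the following hold with probability at least $1-1/n$:*

1. *$N_u(w)\ge n\eta^{|w|}/(4|w|)$ for all $u$ and all words with $1\le|w|\le m_n$.*
2. *The empirical kernel $q$ of order $m_n$ satisfies $h(p,q)\le\sqrt{|A|/\eta}\,\big(\gamma_{m_n}(p)+n^{-1/5}\big)$.*

*Proof.* There are at most $2n^{1/4}$ such words, since $|A|\le1/\eta$. For $|w|=m$, the sample contains at least $n/(2m)$ disjoint blocks of length $m$. Each equals $w$ with conditional probability at least $\eta^m\ge n^{-1/4}$. A Chernoff bound and a union bound give part 1.

For $|w|=m_n$ and $a\in A$, sum $1_{\{X_t=a\}}-p_u(a|Z_t)$ over the times that follow an occurrence of $w$. By Azuma's inequality, this martingale exceeds $\sqrt n\log n$ in absolute value with probability at most $2e^{-(\log n)^2/2}$. Each probability in the sum is within $\gamma_{m_n}(p)$ of $p_u(a|x)$, for any $x$ ending in $w$. Divide by $N_u(w)$, use part 1, and take a union bound. ∎

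### B.1. Proof of Theorem 2

We use [2, Theorem 1] for complete trees, with total variation distance and the maximum norm over processes. Its hypotheses hold because the samples are independent and stationary, with continuous kernels and full support. It states that for $n\ge9$, with probability at least $1-1/n$,
$$\sup_{u,x}d_{\rm TV}\big(\hat p_u(\cdot|x),p_u(\cdot|x)\big)\le\frac{2c+2}{c-1}\gamma_m(p)+(1+2c)\max_{|w|=m}\mathsf{cr}(w).$$
This holds simultaneously for all $m$ such that every word of length $m$ is seen in every sample.

By Lemma 5, $h(p,\hat p)\le\varepsilon_n$, where $\varepsilon_n$ is a constant multiple of the minimum in Theorem 2. Taking $m=m_n$ and using $\sqrt m\,\gamma_m(p)\to0$ shows that $\varepsilon_n\sqrt{\log n}\to0$.

It remains to bound the order of $\hat p$. A surviving leaf other than the root is not removable, so it is a suffix of some $w'$ with $\mathsf{cr}(w')<1$. It therefore occurs at least twice in each sample. Two given windows of length $r$ in a sample coincide with probability at most $(1-\eta)^r$, as one sees by revealing the later window symbol by symbol. A union bound shows that $\hat p$ has order $\lceil3\eta^{-1}\log n\rceil$ with probability at least $1-1/n$.

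For large $n$, parts 1 and 3 of Theorem 1 apply. ∎

### B.2. Upper bounds in Theorems 3 and 4

For regular $\gamma$, Lemma 5 gives a kernel $q$ with $h(p,q)=O(\gamma_{\log n})$, except with probability $1/n$. By (A.2), both risks are $O(\min\{1,\sqrt H\gamma_{\log n}\})$. This proves the upper bounds in Theorem 4 and at $H=2$.

If (1.1) holds, Theorem 1 bounds both risks by $O(\gamma_{\log n})$, uniformly over the class. For the policy this suffices when $H\le n^2$.

When $H>n^2$, ignore the data and play each action for $\lceil\sqrt H\rceil$ periods. Fit $q$ to these observations, and then follow the policy in part 2 of Theorem 1. The payoffs lost during exploration cost $O(H^{-1/2})$. The change of state costs at most $\operatorname{osc}v_H^p=O(H^{-1/2})$. The estimate fails with probability $O(H^{-1/2})$, and otherwise the remaining loss is $O(\gamma_{\log H})$. By regularity the total is $O(\gamma_{\log(n+H)})$. ∎

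## Appendix C. Proofs of the lower bounds

Dividing $\gamma$ by a constant if necessary, assume $\gamma_1\le1$. Write $X_t=(K_t,I_t,Y_t)$, and call the coordinates the *key*, the *input* and the *output*. They are conditionally independent given the past and the action. The key is a fair sign.

The output has conditional mean $\varphi(Z_t)\in[-1/2,1/2]$. We realize it with independent uniform variables $\zeta_t$, setting $Y_t=1$ if and only if $\zeta_t\le(1+\varphi(Z_t))/2$. We call $\varphi$ *admissible* if
$$|\varphi(x)-\varphi(y)|\le\gamma_i/2\quad\text{whenever }i\ge1\text{ and }x_{-i}^{-1}=y_{-i}^{-1}.$$
It has *range* $M$ if it depends on finitely many symbols and the recursion expresses $Y_t$ as a function of $(K_s,I_s,\zeta_s)_{t-M\le s\le t}$.

Let $x^*$ be the past whose last key is $-1$ and whose other coordinates are all $+1$. The *passive system* with bias $a\in[0,1/2]$ has independent inputs of mean $a$, whatever the actions. Let $w(a)$ be its normalized value at $x^*$. Then
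$$r(a):=w(a)-w(0)=\frac1{2H}\sum_{t\ge0}\lambda^{t+1}\big(\mathbb E_aY_t-\mathbb E_0Y_t\big). \tag{C.1}$$
Every $\varphi$ below is non-decreasing in the inputs and outputs. By monotone coupling, every term in (C.1) is nonnegative.

We use three elementary facts. First, $\lambda^H\ge1/4$ for $H\ge2$. Second, two signs with means $a,a'\in[-1/2,1/2]$ are at Hellinger distance at most $|a-a'|$. Third, a sum $S_m$ of $m$ independent signs of mean $a\in[0,1/2]$ satisfies
$$\mathbb E\operatorname{sign}(S_m)\ge\tfrac3{64}\min\{1,a\sqrt m\}. \tag{C.2}$$
Indeed, $\mathbb P(S_m=-s)\le e^{-2as}\mathbb P(S_m=s)$ for $s>0$. Also $\mathbb P(S_m\ge\sqrt m/2)\ge3/32$, by the Paley–Zygmund inequality at $a=0$ and monotonicity in $a$.

### C.1. Reduction to the passive system

**Lemma 6.** *Let $\varphi$ be admissible with range $M$. Let $k\ge8\log_2\max\{n,M\}$ and $\varepsilon=\gamma_k/4$. Then*
$$R^{\rm val}_{n,H}\ge\tfrac12r(\varepsilon)\big(1-18\cdot2^{-k/2}\big).$$
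*If also $k\ge8\log_2H$, then $R^{\rm pol}_{n,H}\ge r(\varepsilon)-19\cdot2^{-k/8}$.*

*Proof.* For $\xi:\{\pm1\}^k\to\{\pm1\}$, let $p^\xi$ give the input the conditional mean $\varepsilon u_t\xi(K_{t-k}^{t-1})$. Its entries are at least $1/32$, and
$$\gamma_i(p^\xi)\le\gamma_i/2+2\varepsilon1_{\{i<k\}}\le\gamma_i.$$
So $p^\xi\in\mathcal C(\gamma)$, and the passive kernel with bias zero also belongs to $\mathcal C(\gamma)$. The policy $u_t=\xi(K_{t-k}^{t-1})$ shows that $v_H^{p^\xi}(x^*)\ge w(\varepsilon)$.

Choose $\xi$ uniformly. Consider the data together with the first $T=\lceil2^{k/4}\rceil$ periods of any data-dependent policy started at $x^*$. Each constant-action kernel is positive and of finite order, so its stationary law is unique. By the range condition, its sample can be generated from $n+M$ consecutive inputs. The whole experiment therefore consults $\xi$ at no more than $2(n+M)+T\le6\cdot2^{k/4}$ windows of keys.

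The first $k$ windows after $x^*$ are distinct, because their first $-1$ lies in different positions. Any other pair of windows coincides with probability $2^{-k}$. Hence all the windows are distinct, except with probability at most $18\cdot2^{-k/2}$.

Condition on keys for which they are distinct. Each input then consults a fresh fair sign of $\xi$, so it is fair given the action and all earlier observations. The experiment can thus be coupled to agree with the unbiased passive system, except with the stated probability.

For any estimate $\hat v$,
$$|\hat v(x^*)-w(0)|+\big(w(\varepsilon)-\hat v(x^*)\big)_+\ge r(\varepsilon).$$
Integrating on the event of agreement gives the first bound. For the second, the payoffs from time $T$ onward have total weight $\lambda^T\le H/T\le2^{-k/8}$. The policy's value, averaged over $\xi$ and the data, is therefore at most $w(0)+19\cdot2^{-k/8}$. ∎

### C.2. Proof of Proposition 1 and of the lower bounds in Theorem 3

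First take $\varphi(Z_t)=I_{t-1}/2$. This is admissible with range one, and
$$r(\varepsilon)=\lambda^2\varepsilon/4\ge\varepsilon/16.$$
For regular $\gamma$ we have $2^{-k/8}=o(\gamma_k)$. Apply Lemma 6 with the smallest permitted $k$ that exceeds a large constant. We obtain $R^{\rm val}_{n,H}\gtrsim\gamma_{\log n}$ and $R^{\rm pol}_{n,H}\gtrsim\gamma_{\log(n+H)}$. This completes part 1 of Theorem 3 and the statement at $H=2$.

Now suppose that (1.1) fails. By condensation, $\sum_j2^{j/2}\gamma_{2^j}=\infty$. For $1\le J\le\infty$, define $c_j\ge0$ by $\sum_{i=j}^Jc_i=\gamma_{2^j}/4$, and set
$$\varphi(Z_t)=\sum_{j=1}^Jc_j\operatorname{sign}\big(I_{t-2^j}+\dots+I_{t-1}\big). \tag{C.3}$$
On pasts that share $i$ symbols, $\varphi$ varies by at most $2\sum_{2^j>i}c_j\le\gamma_i/2$. So it is admissible. Exchanging the order of summation gives
$$\sum_{j=1}^J2^{j/2}\gamma_{2^j}\le14\sum_{j=1}^Jc_j2^{j/2}. \tag{C.4}$$

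For Proposition 1, take $J=\infty$. Let $p$ and $q$ be the passive kernels with biases $0$ and $a$, so that $h(p,q)\le a$. By (C.1), (C.2) and dominated convergence,
$$\lim_{H\to\infty}\frac{r(a)}a\ge\frac3{128}\sum_jc_j\min\{a^{-1},2^{j/2}\}.$$
By (C.4), the right side tends to infinity as $a\downarrow0$.

For part 2 of Theorem 3, take
$$H=n,\qquad k=\lceil8\log_2n\rceil,\qquad\varepsilon=\gamma_k/4,\qquad J=\lfloor\log_2\min\{n,\varepsilon^{-2}\}\rfloor.$$
The range of (C.3) is $2^J\le n$. Keep only the terms $t\ge2^J$ in (C.1). By (C.2) and (C.4),
$$r(\varepsilon)\gtrsim\varepsilon\sum_{j=1}^J2^{j/2}\gamma_{2^j}.$$
Since $J\to\infty$ and $\varepsilon\asymp\gamma_{\log n}$, Lemma 6 gives the claim. ∎

The kernel with $J=\infty$ also justifies the remark on spans in Section 6.1. Start it from pasts whose inputs are all $+1$ and all $-1$, and use the same new inputs. At time $t\ge1$, the two values of $\varphi$ differ by at least $\gamma_{4t}/2$. Hence $\operatorname{osc}V_H\ge\frac14\sum_{t\ge1}\lambda^{t+1}\gamma_{4t}$.

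### C.3. Proof of the lower bound in Theorem 4

We build a system that computes one majority of order $H$ inputs and passes it through successively shorter windows, until it affects the payoff by a constant amount.

Fix an integer $Q$ with $Q^{1-2\alpha}\ge8$. Let $L_0\ge2$ be a large integer, to be chosen in terms of $\alpha$ and $\Gamma$. Put
$$L_j=L_0Q^j,\qquad a_j=\gamma_{4L_j}/4.$$
If $H<L_0$, the first construction in Section C.2 suffices. Otherwise let $J$ be the largest index with $L_J\le H$, and write $L=L_J$.

*Step 1: construction.* Give time $t$ the label $\ell_t=\min\{i\ge0:K_{t-1-i}=-1\}$, with $\min\emptyset=\infty$. For $j<J$, put
$$\theta_{j,t}=\operatorname{sign}\sum_{s=t-L_j}^{t-1}Y_s1_{\{\ell_s=j+1\}}.$$
Let $\sigma$ be the earliest time in $[t-3L,t-L]$ with $K_{\sigma-1}=-1$. Put
$$\theta_{J,t}=\operatorname{sign}(I_\sigma+\dots+I_{\sigma+L-1}),$$
or $\theta_{J,t}=0$ if there is no such time. Finally, set $\varphi(Z_t)=a_j\theta_{j,t}$ when $\ell_t=j\le J$, and $\varphi(Z_t)=0$ when $\ell_t>J$.

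On $\{\ell_t=j\}$ with $j\le J$, the last $4L_j$ symbols determine both the label and $\varphi$. Consider two pasts that share $i$ symbols. If either has a label $j\le J$ with $4L_j\le i$, their values of $\varphi$ agree. Otherwise both values are at most $\gamma_i/4$ in absolute value. Thus $\varphi$ is admissible.

An output with label $j$ consults only outputs with label $j+1$, and $\sum_{j<J}L_j\le L/7$. Hence $\varphi$ has range $5L\le5H$.

*Step 2: the transmitted sign.* Start the passive system at $x^*$. For all $t\in[L,3L]$ we have $\sigma=0$, so
$$\theta_{J,t}=\theta:=\operatorname{sign}(I_0+\dots+I_{L-1}).$$
Fix $t\in[2L,3L]$. Then $Y_t$ is a function of $\theta$, the keys and the uniform variables, and it is non-decreasing in $\theta$. Replacing $\theta$ by $-\theta$ and each $\zeta_s$ by $1-\zeta_s$ reverses its sign almost surely. Since $\theta$ is independent of the keys and the uniform variables,
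$$\mathbb E[Y_t\mid\theta,K]=\theta\,\mu_t(K),\qquad\mu_t(K)\ge0, \tag{C.5}$$
where $\mu_t$ does not depend on the bias.

*Step 3: transmission is reliable.* Condition on $\theta=1$. For $\ell_s\le J$, let $Y_s^+$ be the sign generated from $\zeta_s$ with mean $a_{\ell_s}$. Put $M_j=\sum_{i<j}L_i$, so that $M_j<L_j$. For $j<J$ and $s\in[t-M_j,t]$, call $(j,s)$ *bad* if
$$\sum_{i=s-L_j}^{s-1}Y_i^+1_{\{\ell_i=j+1\}}\le0.$$
If no pair is bad, downward induction on $j$ gives $\theta_{j,s}=1$ for all $j\le J$ and $s\in[t-M_j,t]$. In particular, $\theta_{0,t}=1$.

Let $N$ count the times with label $j+1$ in the window of $(j,s)$. Given the keys, Hoeffding's inequality bounds the probability that $(j,s)$ is bad by $\exp(-a_{j+1}^2N/2)$.

The event $\{\ell_i=j+1\}$ depends on the $j+2$ keys before time $i$. These keys all have nonnegative times, because $i\ge2L-L/7$ and $j+2\le L$. By considering times spaced $j+2$ apart, we see that $N$ dominates a binomial variable with parameters $\lfloor L_j/(j+2)\rfloor$ and $2^{-j-2}$. Its mean is at least $L_j4^{-j}/16$. Therefore
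$$\mathbb P\big((j,s)\text{ is bad}\big)\le\exp\big(-a_{j+1}^2L_j4^{-j}/64\big)\le\exp\big(-c'L_0^{1-2\alpha}2^j\big),$$
where $c'>0$ does not depend on $L_0$. Choose $L_0$ so large that
$$\sum_{j\ge0}L_0Q^j\exp\big(-c'L_0^{1-2\alpha}2^j\big)\le\tfrac18.$$
Then $\theta_{0,t}=1$ with conditional probability at least $7/8$. Since $\mathbb P(\ell_t=0)=1/2$, (C.5) gives
$$\mathbb E\mu_t(K)\ge a_0\,\mathbb E\big[\theta_{0,t}1_{\{\ell_t=0\}}\mid\theta=1\big]\ge a_0/4.$$

*Step 4: conclusion.* Keep only the times $t\in[2L,3L]$ in (C.1). By (C.5), (C.2) and $H/Q\le L\le H$,
$$r(\varepsilon)\ge\frac L{2H}\,\lambda^{3H+1}\,\frac{a_0}4\cdot\frac3{64}\min\{1,\varepsilon\sqrt L\}\gtrsim\min\{1,\varepsilon\sqrt H\}.$$
Apply Lemma 6 with $k$ equal to the larger of $\lceil8\log_2(n+5H)\rceil$ and a large constant. Both risks are at least a constant multiple of
$$\min\big\{1,\sqrt H\,(\log(n+H))^{-\alpha}\big\}.$$
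If $H\le n$, this has the claimed order. If $H>n$, it is bounded below by a positive constant. ∎
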